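# Networks that can be identified from the timing of two replays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural circuit can store a duration in a synaptic weight, and replay it as the time a noisy ramp takes to reach the threshold set by that weight. Replay errors then mix variability in learning with noise in playback. It has been proposed that these errors reveal the underlying mechanism. We prove a precise form of this proposal for networks of any finite size with additive white noise and a drift that is analytic and Lipschitz in a strip. The weight is assumed to act only through a threshold bounded away from the starting level. The joint distribution of two replays of one memory then determines the distribution of the learned threshold, and that of the replay time given the threshold. Neither the network nor its size needs to be known. More is determined if the possible thresholds have an accumulation point. Among linear networks with analytic coefficients, two replays determine the mean and covariance of the ramp. Among sigmoidal networks whose units are distinct and reciprocally connected to a linear output, they determine the number of units and every weight, bias and leak rate, up to relabeling and sign. Identification can fail with a single replay, or with noiseless learning. These results concern exact distributions and do not provide sample sizes.

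## 1 Introduction

Cortical circuits learn when events happen as well as their order. After repeated exposure to a visual sequence, a cue is enough to evoke activity that resembles the response to the whole sequence (Xu et al. 2012; Gavornik and Bear 2014). Many models of such timing use a slow variable that ramps to a threshold (Durstewitz 2003; Simen et al. 2011).

In the network of Veliz-Cuba, Shouval, Josić and Kilpatrick (2015), long term plasticity sets the threshold, while facilitation or adaptation supplies the ramp. Their model has two sources of error. Variable training makes the learned weight random, and neural noise makes the replay time random at a fixed weight. They argued from examples that the statistics of these errors could expose the mechanisms of learning and playback.

It is not clear that this is possible. The ramp, the noise and the distribution of learned weights are all hidden, and one can compensate for another. With unrestricted variability between trials, very different accumulator models produce identical response time distributions (Jones and Dzhafarov 2014). Repeated measurements help, but general identification theorems for mixtures require three (Hall and Zhou 2003; Hu and Schennach 2008), and do not recover dynamics. The closest positive result is that of Abbring (2012): durations that share a random threshold identify a Lévy process without upward jumps. Among continuous ramps, this covers only Brownian motion with constant drift.

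We show that two replays of the same memory separate learning from playback for all networks satisfying assumptions (A1)–(A3) below, whatever their size (Theorem 1). When training is variable, the same data determine the law of the ramp within the class of linear networks (Theorem 2). Within a class of nondegenerate sigmoidal networks, they determine the wiring diagram (Theorem 3). The data also distinguish facilitation from adaptation in the linear noise approximation of the model of Veliz-Cuba et al. Neither the second replay nor the variability of training can be dropped from Theorem 2.

## 2 Material and Methods

### 2.1 Network model of a time-tracking process

We describe the circuit that tracks time during one event by

$$
dZ=f(t,Z)\,dt+\Sigma(t)\,d\mathbf B,\qquad Z=(Y,V),\qquad Z_0=(0,V_0). \tag{1}
$$

The scalar *drive* $Y$ is the signal that ends the event, and $V\in\mathbb R^n$ collects the hidden variables. The initial state is deterministic, and $\mathbf B$ is a standard vector Brownian motion. We make two assumptions.

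**(A1)** $\Sigma$ is continuously differentiable, and its first row satisfies $|\Sigma_1(0)|=1$.

**(A2)** On each bounded time interval, $f$ extends to a strip $|\operatorname{Im}z|<2\varrho$, where it is jointly continuous, holomorphic in $z$, and has bounded $z$-derivative.

The value $1$ in (A1) is a choice of units, since rescaling the drive and the threshold together changes no replay time.

A network is *linear* if $f(t,z)=M(t)z+I(t)$, with $M$, $I$ and $\Sigma$ real analytic on $[0,\infty)$. A network is *sigmoidal* if

$$
\begin{aligned}
dY&=\Big(a_0-\lambda_0Y+\sum_{j=1}^n c_ju_j\Big)dt+dB,\\
du_j&=\Big(I_j-\lambda_ju_j+\tanh\Big(\gamma_jY+a_j+\sum_{k=1}^nJ_{jk}u_k\Big)\Big)dt+dN_j,
\end{aligned}\tag{2}
$$

with constant parameters and $u(0)=0$. Here $B$ is a standard Brownian motion, and $N$ is an independent Brownian motion with an arbitrary, possibly singular, covariance matrix $\Gamma$. Both classes satisfy (A1) and (A2).

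We call Eq. (2) *nondegenerate* if all $c_j$ and $\gamma_j$ are nonzero and $(\gamma_j,a_j)\ne\pm(\gamma_k,a_k)$ for $j\neq k$. No condition is placed on the recurrent weights $J$.

### 2.2 Training and replay

An event with threshold $x>0$ ends at time $T_x=\inf\{t:Y_t\ge x\}$, which may be infinite. We write $F_x(t)=P(T_x\le t)$. Training produces a random threshold $X$ with law $\mu$, and does not otherwise change Eq. (1). We assume:

**(A3)** The support of $\mu$ lies in $(0,\infty)$ and is bounded away from zero.

We say training is *variable* if the support of $\mu$ has a finite accumulation point. No density is required. A *model* is a network and a law $\mu$ satisfying (A1)–(A3).

After training, the network is cued twice. The two replays share $X$, and their noise is independent of each other and of $X$. Their durations $T^{(1)},T^{(2)}$ therefore satisfy

$$
P(T^{(1)}\le t)=\int F_x(t)\,\mu(dx),\qquad
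P(T^{(1)}\le t,\,T^{(2)}\le t')=\int F_x(t)F_x(t')\,\mu(dx). \tag{3}
$$

Two models have the *same replay statistics* if both quantities in Eq. (3) agree for all $t,t'$ in some window $(0,t_*)$, where $0<t_*\le\infty$. Tildes denote the second model.

We use standard results on Brownian motion (Revuz and Yor 1999) and Gaussian measures (Bogachev 1998; Adler and Taylor 2007). Constants $C$ may change from line to line.

### 2.3 Early threshold crossings

We first put Eq. (1) in a standard form for small times. Subtract from $V$ the time-dependent multiple of $Y$ that makes their noise terms uncorrelated. Then use $q(t)=\int_0^t|\Sigma_1|^2ds$ as the new time. This gives

$$
dY=b(t,Y,V)\,dt+dB,\qquad V_t=V_0+\int_0^tg(s,Y_s,V_s)\,ds+N_t. \tag{4}
$$

The pair $(b,g)$ satisfies (A2), possibly with a smaller $\varrho$. The process $N$ is a Gaussian martingale with bounded diffusion coefficient, independent of the standard Brownian motion $B$.

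The second equation defines $V$ from the paths of $Y$ and $N$. Write $b_s[Y]$ for the resulting drift of $Y$. By Gronwall's inequality, $\beta=b[Y]$ satisfies

$$
|\beta_s|\le C_0\Big(1+\sup_{r\le s}\big(|Y_r|+|N_r|\big)\Big). \tag{5}
$$

Let $Q$ be the law under which $Y$ is itself a Brownian motion independent of $N$, and set

$$
\mathcal E_t(\beta)=\exp\Big(\int_0^t\beta\,dY-\frac12\int_0^t\beta^2ds\Big).
$$

Write $T=T_x$ and $Q_{x,t}=Q(\,\cdot\mid T\le t)$, with expectation $E_{x,t}$. Girsanov's theorem applies because of Eq. (5), and gives

$$
F_x(t)=Q(T\le t)\;E_{x,t}\,\mathcal E_T(b[Y]). \tag{6}
$$

By the reflection principle, $Q(T\le t)\le\sqrt{2t/\pi}\;x^{-1}e^{-x^2/2t}$, and the ratio of the two sides tends to $1$ as $t\to0$.

**Lemma 1.** *(a) For each $p\ge1$ there is $t_0>0$, independent of $x$, such that $E_{x,t}\mathcal E_T(\beta)^p$ is bounded uniformly over $t\le t_0$, over $x$ in compact subsets of $(0,\infty)$, and over real adapted $\beta$ satisfying Eq. (5).*

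*(b) As $t\to0$, in $Q_{x,t}$-probability,*

$$
T/t\to1,\qquad \sup_{s\le T}|Y_s-xs/t|\to0,\qquad \mathcal E_T(b[Y])\to\exp\int_0^xb(0,y,V_0)\,dy .
$$

*Proof.* The conditioning is a Doob transform by the probability of reaching $x$ in the remaining time. This probability increases with the current position. Hence, under $Q_{x,t}$, we have $Y=B'+A$, where $B'$ is a Brownian motion and $A$ is continuous and nondecreasing with $A_0=0$.

Let $\Theta=\sup_{s\le t}(|B'_s|+|N_s|)$, which has Gaussian tails with variance $O(t)$. On $[0,T]$ we have $-\Theta\le Y\le x$ and $A\le x+\Theta$. Therefore

$$
\mathcal E_T(\beta)^p\le\exp\Big(p\int_0^T\beta\,dB'-p^2\int_0^T\beta^2ds\Big)\exp\big(C_p(1+x+\Theta)^2\big),
$$

with $C_p$ independent of $x$. The square of the first factor has mean at most $1$. The Cauchy–Schwarz inequality gives (a).

For (b), note that $Q(T\le(1-\varepsilon)t)/Q(T\le t)\to0$. Given $T$, the path $x-Y$ has the law of the modulus of a three-dimensional Brownian bridge from $(x,0,0)$ to the origin. These facts give the first two limits.

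Finally, $\int_0^Tb\,dB'$, $\int_0^Tb^2ds$, $\sup_{s\le T}|V_s-V_0|$ and $\sup_{s\le T}|Y_s-A_s|$ all tend to zero. Thus $\log\mathcal E_T=\int_0^Tb(0,A_s,V_0)\,dA_s+o(1)$, and $A_T\to x$. ∎

We next show that the prefactor of the Gaussian tail is analytic in the threshold, uniformly in time.

**Proposition 1.** *Under (A1) and (A2), there are $\varrho,t_0>0$ such that, for $t\le t_0$,*

$$
G(x,t)=t^{-1/2}e^{x^2/2t}F_x(t)
$$

*extends holomorphically to $\Omega=\{x+iy:|y|<\min(x,\varrho)\}$. As $t\to0$, it converges locally uniformly on $\Omega$ to a function $G_0$ that is positive on $(0,\infty)$.*

*Proof.* Since $q(t)/t\to1$ and $1/t-1/q(t)$ has a finite limit, it suffices to treat Eq. (4).

Put $s_j=(t^{-1}+j)^{-1}$ for $j\ge0$. Let $E_j(x)$ be the event that $\max_{[s_{j+1},t]}Y\ge x$ and, if $j\ge1$, that $\max_{[s_j,t]}Y<x$. These events partition $\{T_x\le t\}$. Thus $F_x(t)=\sum_jp_j(x)$, where $p_j(x)=P(E_j(x))$.

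The function $h_j(s)=\min(s/s_{j+1},1)$ equals $1$ on the interval on which $E_j$ depends. For real $\delta$, the Cameron–Martin formula for the shift $\delta h_j$ therefore gives

$$
p_j(x+\delta)=E_Q\Big[\mathbf 1_{E_j(x)}\,D_\delta\,\exp\Big(-\frac{\delta\,Y_{s_{j+1}}}{s_{j+1}}-\frac{\delta^2}{2s_{j+1}}\Big)\Big], \tag{7}
$$

where

$$
D_\delta=\exp\Big(\int_0^tb^\delta\,dY+\delta\int_0^tb^\delta h_j'\,ds-\frac12\int_0^t(b^\delta)^2ds\Big),\qquad b^\delta=b[Y+\delta h_j].
$$

Now let $\delta$ be complex with $|\delta|<\varrho$. Because $g$ is real at real points, $|\operatorname{Im}g(s,z)|\le C|\operatorname{Im}z|$, and likewise for $b$. For small $t_0$, Gronwall's inequality keeps the shifted solution inside the strip of (A2). Hence $b^\delta$ is holomorphic in $\delta$, and $\operatorname{Im}b^\delta$ is bounded. Also, $\beta=\operatorname{Re}b^\delta$ satisfies Eq. (5) with a constant independent of $j$, $t$ and $\delta$. Since $\int|h_j'|\,ds=1$, we obtain

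$$
|D_\delta|\le C\,\mathcal E_t(\beta).
$$

For small $t_0$, the integrand in Eq. (7) is thus holomorphic and locally bounded in $L^2(Q)$. Its expectation extends $p_j$ to a disc around each $x>0$. These extensions agree on the real axis, so they define a holomorphic function on $\Omega$.

Take $\delta=iy$. Using $E_j(x)\subset\{T\le s_j\}$, the supermartingale property of $\mathcal E(\beta)$, and Lemma 1(a), we find

$$
|p_j(x+iy)|\le Ce^{y^2/2s_{j+1}}\,Q(T\le s_j)\,E_{x,s_j}\mathcal E_T(\beta)
\le C\sqrt t\;e^{-(x^2-y^2)/2t}\,e^{-j(x^2-y^2)/2}.
$$

The series $\sum_j p_j$ converges locally uniformly on $\Omega$. Since $|e^{(x+iy)^2/2t}|=e^{(x^2-y^2)/2t}$, the functions $G(\cdot,t)$ are locally bounded uniformly in $t$. By Eq. (6) and Lemma 1, they converge to a positive limit on $(0,\infty)$. Vitali's theorem completes the proof. ∎

### 2.4 Reading the lowest threshold from early crossings

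In a positive mixture of the laws $F_x$, early crossings come from the lowest threshold. We need the same statement for signed mixtures, in which nearby thresholds might cancel.

**Proposition 2.** *Assume (A1) and (A2). Let $\nu\neq0$ be a finite signed measure with $a=\min\operatorname{supp}\nu>0$. Then*

$$
\limsup_{t\to0}\;2t\log\Big|\int F_x(t)\,\nu(dx)\Big|=-a^2 .
$$

*Proof.* The upper bound follows from $F_x\le F_a$ for $x\ge a$ and Proposition 1. Suppose the limit superior is smaller than $-a^2$.

*Reduction to a Laplace transform.* Put $z=1/t$ and $\xi=(x^2-a^2)/2$. Choose $r>0$ so that, for $|\xi|\le r$, the point $x(\xi)=\sqrt{a^2+2\xi}$ lies in $\Omega$ and is not a zero of $G_0$. Set $\eta=r/18$.

Let $\nu_0$ be the measure $G_0\nu$, written in the variable $\xi$ and restricted to $[0,\eta]$. Then $0\in\operatorname{supp}\nu_0$. Define the entire function

$$
\Lambda(w)=\int e^{-\xi w}\,\nu_0(d\xi).
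$$

By Proposition 1 and Cauchy's estimates, $G/G_0=1+\sum_{l\ge0}g_l(z)\xi^l$, with $|g_l(z)|\le r^{-l}/4$ for all $z$ beyond some $z_0$. Thresholds with $\xi>\eta$ contribute at most $\|\nu\|F_{x(\eta)}(t)$ to the integral. Consequently,

$$
t^{-1/2}e^{a^2z/2}\int F_x(t)\,\nu(dx)=\Lambda(z)+\sum_{l\ge0}(-1)^lg_l(z)\Lambda^{(l)}(z)+O(e^{-\eta z}).
$$

The left side decays exponentially by hypothesis. So for some $0<\delta\le\eta/2$,

$$
|\Lambda(z)|\le Ce^{-\delta z}+\frac14\sum_{l\ge0}r^{-l}|\Lambda^{(l)}(z)|,\qquad z\ge z_0. \tag{8}
$$

*A maximum principle.* We claim that Eq. (8) forces $\Lambda(z)=O(e^{-\delta z})$. For $\varepsilon>0$, consider on the sector $S=\{|\operatorname{Im}w|\le\frac12\operatorname{Re}w\}$ the weight

$$
\psi(w)=\delta\operatorname{Re}w-\varepsilon\operatorname{Re}(w^2)-\eta|\operatorname{Im}w| .
$$

Since $|\Lambda|\le\|\nu_0\|$ on $S$, the function $|\Lambda|e^\psi$ vanishes at infinity and has a maximum $K_\varepsilon$. On each half of $S$ it is the modulus of a holomorphic function. The maximum is therefore attained on a slanted edge or on the real axis. On the slanted edges, $\psi\le0$.

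If $K_\varepsilon>\|\nu_0\|e^{\delta z_0}$, the maximum is thus attained at a real $z>z_0$ with $\psi(z)>0$, so that $\varepsilon z<\delta$. The disc $|w-z|\le z/3$ lies in $S$. On this disc, $\psi$ has Lipschitz constant at most $\delta+\frac83\delta+\eta\le3\eta$. Hence

$$
|\Lambda(w)|\le|\Lambda(z)|\,e^{3\eta|w-z|}.
$$

For $1\le l\le\eta z$, Cauchy's estimate on the circle of radius $l/(3\eta)$ gives

$$
|\Lambda^{(l)}(z)|\le l!\,(3\eta/l)^le^l\,|\Lambda(z)|\le(r/2)^l|\Lambda(z)|.
$$

For $l>\eta z$ we use $|\Lambda^{(l)}(z)|\le\|\nu_0\|\eta^l$. These terms contribute $O(18^{-\eta z})$ to Eq. (8), which becomes

$$
|\Lambda(z)|\le\tfrac12|\Lambda(z)|+Ce^{-\delta z}.
$$

Thus $K_\varepsilon$ is bounded independently of $\varepsilon$. Letting $\varepsilon\to0$ proves the claim.

*Conclusion.* The function $e^{\delta w}\Lambda(w)$ has exponential type, and is bounded on the imaginary axis and on the positive real axis. By the Phragmén–Lindelöf theorem, it is bounded in the right half-plane. The Paley–Wiener theorem then gives $\operatorname{supp}\nu_0\subset[\delta,\infty)$, a contradiction. ∎

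### 2.5 Crossing probabilities of linear networks

The drive of a linear network is Gaussian. Let $m(t)$ be its mean, $R(s,t)$ its covariance, and $v(t)=R(t,t)$. By variation of constants, $m$ is analytic, and on $\{s\le t\}$ the covariance is the restriction of a function analytic on $[0,\infty)^2$.

**Proposition 3.** *If two linear networks satisfy $F_x(t)=\tilde F_x(t)$ for all $x>0$ and all $t\le t_0$, then $m=\tilde m$ and $R=\tilde R$.*

*Proof.* Since $v'(0)=\tilde v'(0)=1$, we may shrink $t_0$ so that both variances increase strictly and Section 2.3 applies.

*Mean and variance.* For fixed $0<t\le t_0$, as $x\to\infty$,

$$
\log F_x(t)=-\frac{x^2}{2v(t)}+\frac{x\,m(t)}{v(t)}+o(x). \tag{9}
$$

The lower bound follows from $F_x(t)\ge P(Y_t\ge x)$. For the upper bound, apply the Borell–TIS inequality separately on $[0,t-\varepsilon]$ and $[t-\varepsilon,t]$. The first interval is negligible, and $E\max_{[t-\varepsilon,t]}Y\to m(t)$ as $\varepsilon\to0$. Eq. (9) and analyticity give $v=\tilde v$ and $m=\tilde m$.

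*A window with ordered covariances.* Suppose $R\ne\tilde R$. By analyticity, for $s\le s'$,

$$
R(s,s')-\tilde R(s,s')=(s'-s)^l\,\Delta(s,s'),
$$

where $l\ge1$ and $\Delta$ is analytic and not identically zero on the diagonal. Choose $t\in(0,t_0)$ with $\Delta(t,t)\ne0$. After exchanging the networks if necessary, there is an interval $\mathcal I=[t_1,t]$, with $0<t_1<t$, such that $R>\tilde R$ off the diagonal of $\mathcal I^2$.

*An intermediate process.* By Section 2.3, the law of $Y$ on $[0,t]$ is equivalent to that of a time-changed Brownian motion. By the Feldman–Hájek theorem, its Cameron–Martin space is $\{h:h(0)=0,\ h'\in L^2\}$, with a norm $\|h\|$ equivalent to $\|h'\|_{L^2}$.

The function $k=R(\cdot,t)/v(t)$ has $\|k\|^2=1/v(t)$ and $k(t)=1$. Also $k<1$ on $[0,t)$, by the Cauchy–Schwarz inequality. Hence $h=\min((1+\varepsilon)k,1)$ tends to $k$ in norm as $\varepsilon\to0$. Fix $\varepsilon>0$ so that

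$$
\|h\|^2<1/v(t_1).
$$

Choose smooth functions $g_1,g_2\ge0$ with disjoint supports in $\mathcal I\cap\{h=1\}$, and points $r_i$ with $g_i(r_i)>0$.

For small $\eta>0$ there is a continuous Gaussian process $Y^\circ$ with mean $m$ and covariance $R-\eta^2(g_1\otimes g_1+g_2\otimes g_2)$. It is obtained by shrinking two coefficients in a suitable orthonormal expansion of $Y$. Its Cameron–Martin norm satisfies $\|\cdot\|_\circ\le(1+O(\eta^2))\|\cdot\|$. With standard normal variables $\xi_1,\xi_2$, independent of each other and of $Y^\circ$, we represent $Y$ and define $Y'$ by

$$
Y=Y^\circ+\eta(\xi_1g_1+\xi_2g_2),\qquad Y'=Y^\circ+\eta\,\xi_1(g_1-g_2).
$$

The covariance of $Y'$ is $R'=R-\eta^2(g_1\otimes g_2+g_2\otimes g_1)$, which equals $v$ on the diagonal. Fix $\eta$ so small that $R'\ge\tilde R$ on $\mathcal I^2$ and $\|h\|_\circ^2<1/v(t_1)$. Slepian's inequality gives

$$
P(\tilde Y<x\text{ on }\mathcal I)\le P(Y'<x\text{ on }\mathcal I). \tag{10}
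$$

*A strict gap.* Condition on $Y^\circ$, and let $\alpha_i=\inf_{g_i>0}(x-Y^\circ)/(\eta g_i)$. Both $Y$ and $Y'$ can stay below $x$ on $\mathcal I$ only if $Y^\circ<x$ on $\mathcal I\cap\{g_1=g_2=0\}$. In that case their conditional probabilities of doing so are

$$
\Phi(\alpha_1)\Phi(\alpha_2)\qquad\text{and}\qquad\big(\Phi(\alpha_1)+\Phi(\alpha_2)-1\big)_+,
$$

where $\Phi$ is the normal distribution function. The second never exceeds the first, and it vanishes when both $\alpha_i\le0$. Combining this with Eq. (10), and allowing for crossings before $t_1$, we obtain

$$
\tilde F_x(t)-F_x(t)\ge P(\mathcal A_x)-F_x(t_1), \tag{11}
$$

where $\mathcal A_x=\{Y<x\text{ on }\mathcal I,\ Y^\circ_{r_1}>x,\ Y^\circ_{r_2}>x\}$.

The event $\mathcal A_x$ says that $(Y^\circ,\xi_1,\xi_2)/x$ lies in a fixed open subset of $C[0,t]\times\mathbb R^2$. For small $\kappa>0$, that set contains

$$
\big((1-\kappa^2)h+\eta\kappa(g_1+g_2),\,-\kappa,\,-\kappa\big).
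$$

The large deviation lower bound for Gaussian measures, followed by $\kappa\to0$, gives

$$
\liminf_{x\to\infty}x^{-2}\log P(\mathcal A_x)\ge-\tfrac12\|h\|_\circ^2>-\frac1{2v(t_1)}.
$$

By Eq. (9), the right side of Eq. (11) is positive for large $x$. Its left side is zero, a contradiction. ∎

### 2.6 Crossing probabilities of sigmoidal networks

Eq. (2) is already in the form of Eq. (4). Assume it is nondegenerate. Replacing $u_j$ by $-u_j$ where needed, we take all $\gamma_j>0$. Define

$$
\varphi_j^{(i)}(y)=\tanh^{(i)}(\gamma_jy+a_j),\qquad \varphi_j=\varphi_j^{(0)},\qquad L_j(y)=\int_0^y\varphi_j .
$$

Also set $\ell(y)=a_0-\lambda_0y$, $\omega=c^\top\Gamma c$, $\chi=J\Gamma c$, and

$$
\rho_s=x-Y_s-\int_s^T\ell(Y_r)\,dr,\qquad
S_1=\int_0^T\Big(\rho_s\sum_jc_j\big(I_j+\varphi_j(Y_s)\big)+\frac\omega2\rho_s^2\Big)ds .
$$

**Proposition 4.** *For fixed $x>0$ and small $t$, there is a functional $S_2$ of the path $Y$ such that*

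$$
\frac{F_x(t)}{Q(T\le t)}=E_{x,t}\Big[\mathcal E_T(\ell(Y))\,e^{S_1}\,(1+t^2S_2)\Big]. \tag{12}
$$

*As $t\to0$, we have $(e^{S_1}-1)/t\to D_1(x)/x$ and $S_2\to D_2(x)/x^2$ in every $L^p(Q_{x,t})$, $p<\infty$. The limits satisfy*

$$
D_1''=\sum_jc_j\varphi_j+c\cdot I+\omega x,\qquad D_2''=H_0+\sum_kH_kL_k, \tag{13}
$$

*where*

$$
H_k=-c_k\Big(\lambda_k+\frac{2\chi_k}{\gamma_k}\Big)+\sum_jc_jJ_{jk}\,\varphi_j^{(1)},\qquad
H_0=\sum_j\frac{2c_j\chi_j}{\gamma_j}\,x\,\varphi_j+\Pi , \tag{14}
$$

*and $\Pi$ is a combination of $1$, $\varphi_j^{(1)}$ and $\varphi_j^{(2)}$ with polynomial coefficients.*

*Proof.* Under $Q$, the processes $Y$ and $c\cdot u$ have zero covariation. Integration by parts gives

$$
\mathcal E_T(b[Y])=\mathcal E_T(\ell(Y))\exp\Big(\int_0^T\rho\;c\cdot du-\frac12\int_0^T(c\cdot u)^2ds\Big).
$$

Condition on the path $Y$, so that $\rho$ and $T$ are fixed. By the Cameron–Martin formula, we may replace the factor $\exp\int\rho\,c\cdot dN$ by $\exp(\frac\omega2\int\rho^2ds)$, provided we add the drift $\rho_s\Gamma c$ to $u$. This gives Eq. (12) with $1+t^2S_2=E[e^\Xi\mid Y]$, where

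$$
\Xi=\int_0^T\Big(\rho\sum_jc_j\big[-\lambda_ju_j+\tanh(\gamma_jY+a_j+(Ju)_j)-\varphi_j(Y)\big]-\frac12(c\cdot u)^2\Big)ds
$$

is computed with the modified $u$.

Let $\rho^*=1+\sup|\rho|$ and $u^*=\sup|u|$, with suprema over $[0,T]$. Then $u^*\le C(\sup|N|+t\rho^*)$, and

$$
u=N+\bar u+O(tu^*),\qquad \bar u_k(s)=\int_0^s\big(I_k+\varphi_k(Y_r)+(\Gamma c)_k\rho_r\big)\,dr .
$$

Moreover, $\Xi\le Ct\rho^*u^*$ and $|\Xi|\le Ct(\rho^*u^*+u^{*2})$. Hence $E[e^\Xi-1-\Xi\mid Y]=O(t^3)$. Expanding $\tanh$ to second order gives

$$
t^2S_2=\int_0^T\Big(\rho\sum_jc_j\Big[-\lambda_j\bar u_j+\varphi_j^{(1)}(Y)(J\bar u)_j+\frac s2\varphi_j^{(2)}(Y)(J\Gamma J^\top)_{jj}\Big]-\frac{\omega s}2\Big)ds+O(t^{5/2}).
$$

The constants in the last two error terms are bounded by a power of $\rho^*$ times $Ce^{Ct\rho^{*2}}$. Since $\rho^*\le C(1+x+\Theta)$, they are bounded in every $L^p(Q_{x,t})$ as $t\to0$. The same holds for $(e^{S_1}-1)/t$ and $S_2$, so it suffices to find limits in probability.

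Substitute $s=ty/x$. By Lemma 1(b), uniformly in $y$, we have $Y_s\to y$, $\rho_s\to x-y$, and

$$
\frac xt\,\bar u_k(s)\to U_k:=I_ky+L_k(y)+(\Gamma c)_k\big((x-y)y+\tfrac12y^2\big).
$$

The limits therefore exist, with

$$
\begin{aligned}
D_1&=\int_0^x\Big((x-y)\sum_jc_j(I_j+\varphi_j)+\frac\omega2(x-y)^2\Big)dy,\\
D_2&=\int_0^x\Big((x-y)\sum_jc_j\Big[-\lambda_jU_j+\varphi_j^{(1)}(JU)_j+\frac y2\varphi_j^{(2)}(J\Gamma J^\top)_{jj}\Big]-\frac{\omega y}2\Big)dy .
\end{aligned}
$$

Differentiating twice, and using $\int_0^xy\varphi_j^{(1)}dy=(x\varphi_j-L_j)/\gamma_j$, gives Eqs. (13) and (14). ∎

The terms of Eq. (13) can be told apart by their complex singularities. This idea comes from the identification of networks from their input–output maps (Sussmann 1992; Fefferman 1994).

**Lemma 2.** *Let the pairs $(\gamma_j,a_j)$ be distinct, with $\gamma_j>0$.*

*(a) The functions $1,\varphi_j,\varphi_j^{(1)},\varphi_j^{(2)}$ are linearly independent over the polynomials.*

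*(b) The functions $1,L_1,\dots,L_n$ are linearly independent over the meromorphic functions on $\mathbb C$.*

*Proof.* Among the indices occurring in a nontrivial relation, choose $k$ with the largest $\gamma_k$. For each odd prime $p$, the point $(-a_k+i\pi p/2)/\gamma_k$ is a pole of $\varphi_k$. It is a pole of another $\varphi_j$ in the relation only if $a_j/\gamma_j=a_k/\gamma_k$ and $p\gamma_j/\gamma_k$ is an integer. This forces $\gamma_j<\gamma_k$, and then holds for at most one prime $p$. Thus $\varphi_k$ has infinitely many poles shared with no other unit in the relation.

At these points $\varphi_k,\varphi_k^{(1)},\varphi_k^{(2)}$ have poles of orders $1,2,3$. The polynomial multiplying the highest order present would have infinitely many zeros, which proves (a).

Continuation around one such pole changes $L_k$ by $2\pi i/\gamma_k$ and leaves the other functions in the relation unchanged. The coefficient of $L_k$ must therefore vanish, which proves (b). ∎

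## 3 Results

### 3.1 Two replays separate learning from playback

Eq. (3) gives inner products between the functions $x\mapsto F_x(t)$. Inner products alone determine these functions only up to a unitary map. Early crossings remove this ambiguity, because they order the thresholds in the same way in every network (Material and Methods).

**Theorem 1.** *Suppose two models satisfying (A1)–(A3), possibly of different dimensions, have the same replay statistics on $(0,t_*)$. Then $\mu=\tilde\mu$, and for each $t<t_*$ we have $F_x(t)=\tilde F_x(t)$ for $\mu$-almost every $x$.*

*If training is variable, there is also $t_0>0$ such that $F_x(t)=\tilde F_x(t)$ for all $x>0$ and $t\le t_0$.*

*Proof.* Write $F(t)$ for the function $x\mapsto F_x(t)$. If $g\in L^2(\mu)$ is orthogonal to every $F(t)$ with $t<t_*$, then Proposition 2 applied to $g\mu$ shows that $g=0$. These functions therefore span a dense subspace, and the same holds in the second model.

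The second identity in Eq. (3) says that the two families have the same inner products. Hence there is a unitary map $\mathcal U:L^2(\mu)\to L^2(\tilde\mu)$ with $\mathcal UF(t)=\tilde F(t)$. The first identity in Eq. (3) says that $\mathcal U1-1$ is orthogonal to every $\tilde F(t)$. Thus $\mathcal U1=1$.

For every nonzero $g\in L^2(\mu)$,

$$
\int F_x(t)\,g\,d\mu=\int\tilde F_x(t)\,(\mathcal Ug)\,d\tilde\mu .
$$

Applying Proposition 2 to both sides shows that the supports of $g\mu$ and $(\mathcal Ug)\tilde\mu$ have the same minimum. For each $a$, the map $\mathcal U$ therefore takes the functions vanishing below $a$ onto the functions vanishing below $a$. Being unitary, it intertwines the orthogonal projections onto these subspaces, which are multiplication by $\mathbf 1_{[a,\infty)}$. Applying this to the constant function gives

$$
\mathcal U\mathbf 1_{[a,\infty)}=\mathbf 1_{[a,\infty)} .
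$$

Taking norms gives $\mu=\tilde\mu$. The indicators span a dense subspace, so $\mathcal U$ is the identity, and $F(t)=\tilde F(t)$ almost everywhere.

For small $t$, both functions are analytic on $(0,\infty)$ by Proposition 1. They agree on the support of $\mu$, and hence everywhere if that support has an accumulation point. ∎

Under variable training, the data thus fix the early crossing probabilities even at thresholds that are never learned.

### 3.2 Timing errors determine the ramp of a linear network

The drive of a linear network need not be Markovian or stationary. Its covariance is a function of two variables, and the number of hidden variables is unknown.

**Theorem 2.** *Suppose two linear models have the same replay statistics, and training is variable. Then $\mu=\tilde\mu$, and $Y$ and $\tilde Y$ have the same law on $C[0,\infty)$.*

*Suppose, in addition, that in both networks $M$ and $\Sigma$ are constant, $(M,\Sigma)$ is controllable, and the state is observable from $Y$. Then $n=\tilde n$, and $M$ and $\tilde M$ differ by a linear change of coordinates that fixes $Y$.*

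*Proof.* The first statement follows from Theorem 1 and Proposition 3.

For the second, let $k(t)=\Sigma^\top e^{M^\top t}e_1$ be the impulse response from the noise to the drive. For $s<t$,

$$
(\partial_s+\partial_t)R(s,t)=k(s)\cdot k(t).
$$

After padding with zero noise channels, it follows that $\tilde k=Ok$ for a constant orthogonal matrix $O$. Controllable and observable realizations of the same impulse response are similar (Kalman 1963). ∎

In the constant coefficient case, the replay statistics therefore determine every time constant and oscillation frequency of the circuit.

### 3.3 Timing errors determine the wiring of a sigmoidal network

Hidden coordinates of a linear network can be mixed without changing the drive. A sigmoidal nonlinearity removes this freedom.

**Theorem 3.** *Suppose two nondegenerate sigmoidal models have the same replay statistics, and training is variable. Then $\mu=\tilde\mu$, $n=\tilde n$, $a_0=\tilde a_0$ and $\lambda_0=\tilde\lambda_0$. After relabeling units and replacing some $u_j$ by $-u_j$,*

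$$
J=\tilde J,\qquad c_j=\tilde c_j,\quad\gamma_j=\tilde\gamma_j,\quad a_j=\tilde a_j,\quad\lambda_j=\tilde\lambda_j\qquad(1\le j\le n).
$$

*The inputs $I_j$ and the noise covariances $\Gamma$ need not be known or assumed equal.*

*Proof.* Choose signs so that all feedback weights are positive. By Theorem 1, the left side of Eq. (12) is the same for both networks, for all $x>0$ and small $t$. We compare three orders in $t$.

Letting $t\to0$ and using Lemma 1 gives $\int_0^x\ell=\int_0^x\tilde\ell$ for all $x>0$. Hence $a_0$ and $\lambda_0$ agree. The path functionals $\mathcal E_T(\ell(Y))$ and $\rho$ are then common to both networks, and the first converges in every $L^p$ to a positive constant.

Subtract the two versions of Eq. (12), divide by $t$, and let $t\to0$. This gives $D_1=\tilde D_1$. Apply Lemma 2(a) to $D_1''-\tilde D_1''$, listing once each pair $(\gamma_j,a_j)$ that occurs in either network. Since no output weight vanishes, the two networks have the same pairs and the same $c_j$. The polynomial terms show that $c\cdot I$ and $\omega$ also agree. Therefore $S_1=\tilde S_1$ on every path.

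We may now divide the difference by $t^2$, and obtain $D_2=\tilde D_2$. Lemma 2(b) gives $H_k=\tilde H_k$ for $0\le k\le n$. We compare coefficients in Eq. (14) using Lemma 2(a). The coefficient of $\varphi_j^{(1)}$ in $H_k$ gives $J_{jk}=\tilde J_{jk}$. The coefficient of $\varphi_j$ in $H_0$ gives $\chi_j=\tilde\chi_j$. The constant term of $H_k$ then gives $\lambda_k=\tilde\lambda_k$. ∎

## 4 Extensions

### 4.1 Distinguishing facilitation from adaptation

In the network of Veliz-Cuba et al. (2015), the rate $u$ and facilitation $p$ of an active population obey

$$
du=\frac{1-u}{\tau}\,dt+\sigma\,dB,\qquad \tau_f\,\dot p=1-p+(p_{\max}-1)u .
$$

We start from $u=p=1$ and ignore spontaneous switching of populations. The event ends when $wpu=\theta$.

In their adaptation model, the event ends when $wu-a=\theta+L$, where $a$ is the adaptation level and $L$ the inhibition. The variable $p=1+a/(\theta+L)$ obeys an equation of the form above, and the event ends when $p/u=w/(\theta+L)$.

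Let $\bar p(t)=p_{\max}-(p_{\max}-1)e^{-t/\tau_f}$, and write $u=1+\sigma U$ and $p=\bar p+\sigma P$. Linearizing $pu^{\pm1}$ in the noise gives the drive

$$
Y=\frac{\bar p-1}{\sigma}+P\pm\bar p\,U,\qquad dU=-\frac U\tau\,dt+dB,\qquad \tau_f\dot P=-P+(p_{\max}-1)U. \tag{15}
$$

The upper sign is facilitation and the lower is adaptation. In the variables $(Y,P)$, this is a linear network.

For facilitation the threshold is $X=(\theta/w-1)/\sigma$. Their default parameters have $w\le w_{\max}<\theta$, so (A3) holds. Their plasticity rule gives $w^{i+1}=\alpha_iw^i+C$, where $C>0$ and $\alpha_i\in(0,1)$ decreases strictly with the duration seen on trial $i$.

Suppose these durations are independent, identically distributed and not constant. The support of the stationary law is then invariant under two affine contractions with different fixed points. It contains both fixed points, and the orbit of one under the other contraction. Training is therefore variable.

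**Corollary 1.** *Among models of the form of Eq. (15) with $p_{\max}>1$, $\tau<\tau_f$ and variable training, the replay statistics determine the sign, the parameters $\tau,\tau_f,p_{\max},\sigma$, and the law of $X$.*

*Proof.* Theorem 2 determines the laws of $X$ and $Y$. The quadratic variation of $Y$ has rate $\bar p^2$, which gives $p_{\max}$ and $\tau_f$. The mean then gives $\sigma$. With $\kappa=(p_{\max}-1)/\tau_f$,

$$
\partial_sR(0,t)=\bar p(t)e^{-t/\tau}\pm\kappa\int_0^te^{-(t-r)/\tau_f}e^{-r/\tau}dr .
$$

Since $\tau<\tau_f$, the sign of this function at large $t$ is the sign in Eq. (15). Its slope at zero is $\kappa\pm\kappa-1/\tau$, which gives $\tau$. ∎

### 4.2 Recovering the learning process

Let $X_1,\dots,X_m$ be the thresholds after successive training trials. Their joint law is arbitrary, except that each marginal satisfies (A3). Probe the network once after each trial, and twice after the last. As before, probes use independent noise and leave the weights unchanged.

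**Corollary 2.** *Under (A1) and (A2), if the support of $X_m$ has a finite accumulation point, the joint law of the probe durations determines the joint law of $(X_1,\dots,X_m)$.*

*Proof.* By Theorem 1, the last two probes determine $F_x(t)$ for all $x>0$ and small $t$. The difference $\nu$ of two candidate joint laws therefore satisfies $\int\prod_iF_{x_i}(t_i)\,d\nu=0$ for all small $t_i$. Proposition 2 lets us replace the factors, one at a time, by indicators of arbitrary Borel sets. Hence $\nu=0$. ∎

### 4.3 A single replay, or noiseless training

Two examples show that the conclusion of Theorem 2 can fail without a second replay, or without variable training.

*One replay.* Let $\tilde Y_t=B_t+t$ and $Y_t=B_t+2t$. With $s=\sqrt{4+2\lambda}-2$,

$$
Ee^{-\lambda T_x}=e^{-xs},\qquad Ee^{-\lambda\tilde T_x}=e^{-x(s+1-\hat\jmath(s))},\qquad \hat\jmath(s)=s+2-\sqrt{(s+2)^2-3}.
$$

Here $\hat\jmath$ is the Laplace transform of the probability density $\sqrt3\,e^{-2y}\,\mathrm I_1(\sqrt3y)/y$, where $\mathrm I_1$ is a modified Bessel function. Take any variable $\tilde X$ satisfying (A3). Obtain $X$ by adding to $\tilde X$ a Poisson$(\tilde X)$ number of independent jumps with this density.

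Then $X$ is variable and satisfies (A3), and $T_X$ and $\tilde T_{\tilde X}$ have the same law. The two models have different ramps and different threshold distributions. This is an instance of the confound discussed by Abbring (2012) and Jones and Dzhafarov (2014).

*Noiseless training.* Let $X=x$ be constant and $Y_t=B_t+t$. For any positive analytic function $\alpha$ with $\alpha(0)=1$, the drive

$$
\tilde Y_t=x+\alpha(t)(Y_t-x)
$$

defines a linear network. It reaches $x$ at the same time as $Y$ on every path. No number of replays distinguishes these networks, although their mean ramps $x+\alpha(t)(t-x)$ form an infinite-dimensional family.

## 5 Discussion

Replay errors contain both the variability of a memory and the noise of the circuit that reads it. For the models considered here, a second replay is enough to separate the two. Variability in the memory then probes the circuit at many thresholds, and this is what identifies its dynamics.

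### 5.1 Experimental implications

A histogram pooled across training sessions can be consistent with different mechanisms, however precisely it is measured (Section 4.3). Our results suggest recording pairs of cued replays, with no training or feedback within a pair. They also suggest jittering the trained duration. The effect of the jitter on the synaptic weight need not be calibrated, since the threshold distribution is itself identified.

### 5.2 Comparison to previous identification results

Using correlations between intervals to separate sources of timing variance goes back to Wing and Kristofferson (1973). Theorem 1 separates entire distributions.

The closest result is Theorem 2 of Abbring (2012), which Abbring and Yu (2026) build on for stopping games. For a Lévy process without upward jumps, the Laplace transform of $T_x$ is exponential in $x$, so the mixture is a Laplace transform of $\mu$. That structure is lost with a leak, a nonlinearity or hidden variables, and Propositions 1 and 2 replace it. Abbring allows downward jumps, which we do not. Alvarez, Borovičková and Shimer (2024) also use two durations, for Brownian motion with heterogeneous drift and threshold.

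Two observations do not identify a general mixture (Hall and Zhou 2003). They do identify finite mixtures with jointly irreducible components (Vandermeulen and Scott 2019). In Theorem 1 the mixing law may be continuous or singular. The last step of its proof is the classical uniqueness argument for triangular factorizations (Gohberg and Krein 1970). The new input is Proposition 2, which provides an ordering that is common to all networks.

The inverse first-passage problem recovers a boundary for a known process (Ekström and Janson 2016). In Theorem 2, the process and the threshold are both unknown. Albertini and Sontag (1993) showed that the full input–output map generically determines a recurrent sigmoidal network. Theorem 3 uses no controlled input and no recorded trajectory.

### 5.3 Limitations

Our theorems establish uniqueness from exact distributions. The proofs use rare early crossings and analytic continuation, and we prove no stability estimate. We expect recovery of a large network from finite data to be badly conditioned.

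The drive must receive white noise, and the initial state must be fixed. Learning must act only through the threshold, and we do not model motor noise or plasticity during probes. Theorems 2 and 3 compare networks within their respective classes. Corollary 1 treats the linear noise approximation of the model of Veliz-Cuba et al., and not their full network with step nonlinearities.

### 5.4 Conclusions

Under assumptions (A1)–(A3), the joint distribution of two replay times determines what was learned and how noisily it is read out. With variable training, it also determines the ramp of a linear network and the connectivity of a nondegenerate sigmoidal network. How much of this information can be recovered from a realistic number of trials remains open.
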